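# Decentralized Policy Optimization Without a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized policy optimization (DPO) penalizes each agent's update by both the KL-divergence and its square root. When all agents update in step, the square root is unnecessary. In this paper, we ask what it is for, and we show that it lets agents learn without a common clock. We prove that a surrogate of DPO's form bounds the cumulative joint improvement from below in every Dec-POMDP, however often the other agents update while an agent prepares its own update. The square-root coefficient can be arbitrarily small if its product with the KL coefficient is large enough. Neither coefficient depends on the delays or on the number of agents. The policies then converge, and with full observation they can be made to converge to an approximate Nash equilibrium. Conversely, every penalty that guarantees convergence dominates a truncated DPO penalty up to a universal constant. When the product of the coefficients is too small, three agents that maximize their surrogates exactly can fall from nearly the best return to nearly the worst.

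## 1 Introduction

In fully decentralized multi-agent reinforcement learning, agents share neither messages nor parameters. Most guarantees for policy optimization in this setting still assume that they share a schedule: all agents evaluate one joint policy and then update together. Independent learners need not behave this way. While a slow agent collects one batch, a fast teammate may update thousands of times, and the slow agent cannot count those updates.

DPO (Su & Lu, 2022) gives each agent the objective
$$\text{expected advantage}-\beta_1\sqrt{D_{\rm KL}}-\beta_2D_{\rm KL},$$
where we absorb its factor $1/N$ into the coefficients. The square root distinguishes DPO from independent PPO with a KL penalty (IPPO-KL), but its role is unclear. With the coefficient in DPO's theorem, this term is at least the expected advantage of any update, so no update has a positive surrogate. Meanwhile, synchronous updates improve monotonically under penalties with no first-order term (Ding et al., 2022; Alatur et al., 2024).

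In this paper, we show that the square root becomes essential once the schedule is removed. A KL penalty lets a fast agent travel far at almost no cost by taking small steps, which can reverse a slow teammate's advantage function. The square root charges for distance traveled. Our main lemma shows that this is the right charge: ***the total squared staleness error of all agents is at most eight times the total distance traveled.***

From this lemma we derive a surrogate that is valid under arbitrary delays (Theorem 1). We then characterize, up to constants, all penalties that guarantee convergence (Theorem 2), and show that exact updates can collapse when the penalty is too weak (Theorem 3). For rewards in $[0,1]$ and large $\beta_2$, the boundary lies at
$$\beta_1\beta_2=\Theta\big((1-\gamma)^{-7/2}\big).$$
In particular, no KL coefficient makes up for $\beta_1=0$.

## 2 Related Work

**Synchronous independent learning.** DPO builds on TRPO (Schulman et al., 2015). Sun et al. (2023) and Su & Lu (2025) study other decentralized trust regions. Ding et al. (2022) and Alatur et al. (2024) give rates for finding Nash equilibria in Markov potential games, which grow with the number of agents $N$. Cen et al. (2022) obtain a rate independent of $N$ in stateless cooperative games. All these analyses use a common schedule.

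**Unsynchronized learning in games.** Yongacoglu et al. (2023) prove that a decentralized Q-learning algorithm reaches equilibrium with high probability in weakly acyclic stochastic games. Their agents observe the state and use sufficiently long exploration phases of comparable lengths. Héliou et al. (2020) allow unbounded delays under diagonal concavity. Our improvement bound needs no concavity, state observation, or relation between the agents' speeds.

**Asynchronous optimization.** Classical results require a contraction-type property or a step size tuned to a delay bound (Bertsekas & Tsitsiklis, 1989). For nonconvex problems with deterministic unbounded delays, Sun et al. (2017) adapt each step to its measured delay. The delay-agnostic method of Wu et al. (2023) relies on averaged operators. Closest to us are Mishchenko et al. (2022) and Koloskova et al. (2022). They handle arbitrary delays by using the fact that each worker has only one outstanding gradient, and we use the same fact. Their nonconvex guarantees bound an average gradient norm and depend on the number of workers. Ours give convergence of the iterates with no such dependence.

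A first-order movement cost is known in optimization as dry friction, and it is a known way to obtain trajectories of finite length (Adly & Attouch, 2020). To our knowledge, its use to absorb unbounded delays is new, as is the matching converse.

## 3 Method

We first describe learning without a clock. We then bound the staleness of the decentralized critics, derive the surrogate, and state the algorithm.

### 3.1 Preliminaries

**Dec-POMDP.** There are $N$ agents, finitely many states, observations and actions, a common reward $r\in[0,1]$, and a discount factor $\gamma\in[0,1)$. Put $T=1/(1-\gamma)$. At time $t$, agent $i$ independently draws $a^i_t\sim\pi^i(\cdot|z^i_t)$. Its input $z_t^i$ is a fixed function of its own history, such as the last observation or the entire history. All policies used during learning have full support.

We stop an episode at an independent time $\tau$ with $\Pr(\tau\ge t)=\gamma^t$, so it has $T$ steps on average. Let $P_\pi$ be its law, and let $R=r(s_\tau,\boldsymbol a_\tau)$. Then $J(\pi)=\mathbb E_\pi R\in[0,1]$ is the discounted return divided by $T$.

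**DPO objective.** For a new policy $\nu$ of agent $i$, let $w=\nu/\pi^i$ and define
$$L^i_\pi(\nu)=\mathbb E_\pi\Big[R\sum_{t\le\tau}\big(w(z^i_t,a^i_t)-1\big)\Big],\qquad h(\pi^i,\nu)=\sqrt{T\,D^{\max}_{\rm KL}(\pi^i\Vert\nu)},$$
where $D^{\max}_{\rm KL}$ is the supremum over inputs. We call $h$ the *length* of the update. Grouping terms by input and action gives
$$L^i_\pi(\nu)=T\sum_z\rho_\pi(z)\sum_a\big(\nu(a|z)-\pi^i(a|z)\big)Q^i_\pi(z,a).\tag{1}$$
Here $\rho_\pi$ is the normalized discounted distribution of the input, and $Q^i_\pi\in[0,1]$ is the normalized decentralized critic. Thus DPO's objective, divided by $T$, is
$$L^i_\pi(\nu)-b_1h-b_2h^2,\qquad b_1=\beta_1T^{-3/2},\quad b_2=\beta_2T^{-2}.\tag{2}$$
If $\pi'$ differs from $\pi$ by one update of length $h$, the chain rule gives
$$D_{\rm KL}(P_\pi\Vert P_{\pi'})\le h^2.\tag{3}$$

**Runs.** A *run* is a sequence of joint policies $\pi_0,\pi_1,\dots$ in which update $k$ changes only the policy of one agent $i_k$. That agent uses the critic of $\pi_{\hat k}$, for some *reading index* $\hat k\le k$. Our only assumption is that it has kept its own policy since the reading:
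$$i_j\ne i_k\qquad\text{for }\hat k\le j<k.\tag{4}$$
The delay $k-\hat k$ is unrestricted. Simultaneous updates are included by listing them in any order with a common reading index. We write
$$L_k=L^{i_k}_{\pi_{\hat k}}(\pi^{i_k}_{k+1}),\qquad h_k=h(\pi_k^{i_k},\pi_{k+1}^{i_k}).$$

### 3.2 Stale Decentralized Critic

For a function $u$ of agent $i$'s input and action, let $S_u=\sum_{t\le\tau}u(z^i_t,a^i_t)$. The ratio $w$ may have large variance even when $h$ is small. We therefore represent an update by
$$u(z,a)=2\Big(\sqrt{w(z,a)}-\mathbb E_{\pi^i(\cdot|z)}\sqrt w\Big).$$
At each input, $u$ has mean zero under $\pi^i$. Its variance is at most $4\,\mathbb E(\sqrt w-1)^2\le4h^2/T$, by the inequality $\sum(\sqrt p-\sqrt q)^2\le D_{\rm KL}(p\Vert q)$.

**Lemma 1.** *We have*
$$J(\nu,\pi^{-i})-J(\pi)\ge\mathbb E_\pi[RS_u]-h^2,\qquad L^i_\pi(\nu)\le\mathbb E_\pi[RS_u]+h^2.$$

*Proof.* Since $\mathbb E\sqrt w\le1$, we have $u\ge2(\sqrt w-1)\ge\log w$. Let $W=\exp(S_{\log w})$ be the likelihood ratio of the episode. As in the EM bound for policy search (Dayan & Hinton, 1997),
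$$J(\nu,\pi^{-i})-J(\pi)=\mathbb E_\pi[R(W-1)]\ge\mathbb E_\pi[R\log W]=\mathbb E_\pi[RS_u]-\mathbb E_\pi[RS_{u-\log w}].$$
The function $u-\log w$ is nonnegative, and its mean at each input is the KL-divergence there. Since $0\le R\le1$, the last expectation is at most $h^2$. The second claim follows in the same way from $w-1-u\le(\sqrt w-1)^2$. ∎

**Lemma 2.** *Let $I$ be a set of agents. For each $i\in I$, let $v_i$ have mean zero and variance at most $4/T$ under $\pi^i$ at every input. Put $x(\pi)=(\mathbb E_\pi[RS_{v_i}])_{i\in I}$. Then $\|x(\pi)\|_2\le1$. If an agent outside $I$ changes $\pi$ to $\pi'$ by an update of length $h$, then $\|x(\pi')-x(\pi)\|_2\le2h$.*

*Proof.* Fix a unit vector $c$ and put $G=(R-\frac12)\sum_ic_iS_{v_i}$. Given the past, the agents act independently. Hence the variables $\mathbf 1\{\tau\ge t\}v_i(z^i_t,a^i_t)$ are centered and pairwise orthogonal as $(i,t)$ varies. This gives
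$$\mathbb E_\pi G=\langle c,x(\pi)\rangle,\qquad\mathbb E_\pi G^2\le\frac14\sum_ic_i^2\sum_t\gamma^t\frac4T=1,$$
which proves the first claim.

Both relations also hold under $\pi'$, because the agents in $I$ keep their policies. Factor $P_{\pi'}-P_\pi$ as a difference of squares. Cauchy–Schwarz and (3) give
$$|\mathbb E_{\pi'}G-\mathbb E_\pi G|\le\big\|\sqrt{P_{\pi'}}-\sqrt{P_\pi}\big\|_2\Big(\sqrt{\mathbb E_{\pi'}G^2}+\sqrt{\mathbb E_\pi G^2}\Big)\le2h.\qquad∎$$

Now fix a run, and let $u_k$ represent update $k$. Put $v_k=u_k/h_k$, with $v_k=0$ if $h_k=0$. Define
$$x_k(j)=\mathbb E_{\pi_j}[RS_{v_k}]\quad(\hat k\le j\le k),\qquad e_k=|x_k(k)-x_k(\hat k)|.$$
The *staleness error* $e_k$ measures how much the slope of $J$ in the chosen direction changes between reading and updating. Lemma 2 gives $e_k\le2$.

**Lemma 3.** *In every run and for every $K$,* $\displaystyle\sum_{k<K}e_k^2\le8\sum_{k<K}h_k$.

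*Proof.* The function $\psi(a)=a|a|$ satisfies
$$(a-b)^2\le2|\psi(a)-\psi(b)|,\qquad|\psi(a)-\psi(b)|\le(|a|+|b|)\,|a-b|,$$
as one checks separately for equal and opposite signs. Telescoping $\psi(x_k(j))$ gives
$$e_k^2\le2\sum_{j=\hat k}^{k-1}\big(|x_k(j)|+|x_k(j+1)|\big)\,|x_k(j+1)-x_k(j)|.\tag{5}$$

Fix $j$, and consider the updates $k<K$ with $\hat k\le j<k$. By (4), none belongs to agent $i_j$. They also belong to distinct agents: if $k<l$ are two of them, then $\hat l\le k<l$, so $i_k\ne i_l$.

Lemma 2 therefore applies to the vector $(x_k(j))_k$ indexed by these updates. Its norm is at most $1$ before and after update $j$, and that update changes it by at most $2h_j$. Sum (5) over $k<K$. By Cauchy–Schwarz, index $j$ contributes at most $2\cdot2\cdot2h_j$. ∎

### 3.3 Decentralized Surrogate

**Theorem 1.** *For every Dec-POMDP, every run, every $K$ and every $\lambda>0$,*
$$J(\pi_K)-J(\pi_0)\ge\sum_{k<K}\Big(L_k-\lambda h_k-2h_k^2-2\min\{h_k,h_k^2/\lambda\}\Big).$$
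*In particular, the sum of the surrogates (2) with $b_1=\lambda$ and $b_2=2+2/\lambda$ is a lower bound on the improvement.*

*Proof.* Apply the first part of Lemma 1 at $\pi_k$ and the second at $\pi_{\hat k}$. By (4), agent $i_k$ has the same policy at both. Hence
$$J(\pi_{k+1})-J(\pi_k)\ge h_kx_k(k)-h_k^2\ge L_k-2h_k^2-h_ke_k.\tag{6}$$
We have both $h_ke_k\le2h_k$ and $h_ke_k\le\lambda e_k^2/8+2h_k^2/\lambda$. Therefore
$$h_ke_k\le\frac\lambda8e_k^2+2\min\{h_k,h_k^2/\lambda\}.\tag{7}$$
Substitute (7) into (6), sum over $k$, and apply Lemma 3. ∎

**Corollary 1.** *Suppose $b_1>0$ and $b_1(b_2-2)>2$, and put $\lambda=2/(b_2-2)<b_1$. If every update has a nonnegative surrogate (2), then the policies converge, and for every $K$,*
$$J(\pi_K)-J(\pi_0)\ge(b_1-\lambda)\sum_{k<K}h_k,$$
$$\sum_{k<K}\big(J(\pi_k)-J(\pi_{k+1})\big)_+\le\frac{\lambda}{b_1-\lambda}\big(J(\pi_K)-J(\pi_0)\big).$$

*Proof.* The first bound follows from Theorem 1. It gives $\sum_kh_k<\infty$, so by Pinsker's inequality the policies converge uniformly over inputs. By (6) and (7), update $k$ lowers the return by at most $\lambda e_k^2/8$. Lemma 3 and the first bound now give the second. ∎

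***Therefore, under every schedule, the policies converge and the return never falls below its initial value.*** When $b_1(b_2-2)$ is large, all decreases together amount to a small fraction of the net gain. The surrogate need not be maximized, so the result covers parameterized policies and incomplete optimization.

### 3.4 Algorithm

The algorithm is DPO with fixed coefficients, run by each agent at its own pace.

> **Algorithm 1.** Agent $i$, with policy class $\Pi^i$, repeats the following.
> 1. Keep $\pi^i$ fixed and evaluate the decentralized critic.
> 2. Find $\nu\in\Pi^i$ with a nonnegative surrogate (2). The choice $\nu=\pi^i$ always qualifies.
> 3. Set $\pi^i\leftarrow\nu$, without waiting for any other agent.

A critic fitted during step 1 may mix several joint policies and contain error. Suppose its estimate for the chosen $\nu$ exceeds some average of the $L^i_{\pi_j}(\nu)$ by at most $\sigma h$, where $j$ ranges over indices since the agent's last update. Then one of these indices satisfies $L^i_{\pi_j}(\nu)\ge(b_1-\sigma)h+b_2h^2$. Taking it as the reading index, Corollary 1 applies with $b_1-\sigma$ in place of $b_1$.

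Since $b_1$ can be small, the limit can be made close to an equilibrium. Suppose every agent's input is the state, each agent has at most $A$ actions, and $\rho_{\pi'}\le\kappa\rho_\pi$ for all joint policies $\pi,\pi'$. A joint policy is *$\varepsilon$-Nash* if no agent alone can raise $J$ by more than $\varepsilon$. A *round* is an interval of indices that contains, for each agent, one of its updates together with that update's reading index.

**Corollary 2.** *For $\varepsilon\in(0,1)$, put*
$$\zeta=\frac{\varepsilon}{3T},\qquad\lambda=\frac{\varepsilon^{3/2}}{12\kappa T\sqrt{6A}},\qquad b_1=2\lambda,\qquad b_2=\frac4\lambda.$$
*Let $\Pi^i$ consist of the policies with all probabilities at least $\zeta/|A_i|$, where $A_i$ is agent $i$'s action set. Suppose each agent starts in $\Pi^i$ and maximizes (2) over it. Then in any family of disjoint rounds, all but*
$$5\lambda^{-3}=O\big(\kappa^3T^3A^{3/2}\varepsilon^{-9/2}\big)$$
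*contain only $\varepsilon$-Nash policies. If every agent updates infinitely often, the limit is $\varepsilon$-Nash.*

The proof is in Appendix A. Appendix B treats DPO's practical objective, which uses the average KL-divergence.

## 4 Counterexamples

In this section, we show that the form of the penalty is forced. Our agents have actions $\pm1$ and a single input, so the maximum and average KL-divergences coincide. We describe a policy by $\xi=\sqrt T\,\mathbb E[a]$. For a move from $\xi$ to $\xi+\delta$, we have $L=g\delta$, where the *slope* $g$ is $\partial J/\partial\xi$ at the reading. Integrating the derivative of the binary KL-divergence gives
$$h^2=\delta^2q(\xi,\delta),\qquad q(\xi,\delta)=\int_0^1\frac{s\,ds}{1-(\xi+s\delta)^2/T}.\tag{8}$$
Thus $h\ge|\delta|/\sqrt2$ always, and $h\le|\delta|$ when both endpoints lie in $[-0.7,0.7]$.

Rewards will depend on majority votes, whose tallies are stored in the state. For odd $k$, let $M_k(x)$ be the expected majority of $k$ independent signs with mean $x$. This function is odd, and
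$$M_k'(x)=c_k(1-x^2)^{(k-1)/2},\qquad\sqrt{k/2}\le c_k\le\sqrt k.\tag{9}$$
Indeed, $M_k'$ is $k$ times the probability that $k-1$ of the signs tie. This gives $c_1=1$ and $c_{k+2}/c_k=(k+2)/(k+1)$, so $c_k^2/k$ decreases and $c_k^2/(k+1)$ increases.

### 4.1 A Didactic Example

Take $\gamma=0$ and two agents who receive reward $1$ when their actions agree and $0$ otherwise, so $J=(1+xy)/2$. Start at $(x_0,-y_0)$ with $x_0,y_0>0$. Agent 1 reads its critic and prepares a move to $-x_0$. Meanwhile, agent 2 moves to $y_0$ in small steps, using fresh critics. Then agent 1 moves.

The return ends where it began, yet $\sum L_k=2x_0y_0$. As agent 2's steps shrink, its total $h^2$ tends to zero and its total $h$ tends to $\sqrt2\arcsin y_0$. Agent 1 has $h^2\sim2x_0^2$ for small $x_0$. Hence no penalty $b_2h^2$ gives a valid lower bound.

For the penalty $\lambda h+Ch^2/\lambda$, take $y_0=\sqrt3/2$ and $x_0=\lambda y_0/(2C)$. As $\lambda\to0$, validity requires
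$$C\ge\frac{y_0^2}{2\sqrt2\arcsin y_0}>\frac14.$$
Theorem 1 gives $C=2+2\lambda$, which is asymptotically within a factor of eight of the best constant.

### 4.2 General Penalties

Fix $\gamma$. Let $\varphi:[0,\frac18]\to[0,\infty]$ be any function with $\varphi(0)=0$. Call it *convergent* if every run with $h_k\le\frac18$ and $L_k\ge\varphi(h_k)$ converges, in every Dec-POMDP with this discount and any number of agents. Put
$$\Psi_\lambda(h)=\lambda h+\min\{h,h^2/\lambda\}.$$
This is DPO's penalty with $b_1b_2=1$ and its quadratic term truncated.

**Theorem 2.** *If $\varphi\ge5\Psi_\lambda$ for some $\lambda\in(0,1]$, then $\varphi$ is convergent. If $\varphi$ is convergent, then $\varphi\ge\Psi_\lambda/50000$ for some $\lambda\in(0,1]$.*

*Proof.* For $h,\lambda\le1$, the penalty in Theorem 1 is at most $4\Psi_\lambda$. So $\varphi\ge5\Psi_\lambda$ gives $\lambda\sum h_k\le1$, and the run converges.

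For the converse, let $\lambda=\inf_{0<h\le1/8}\varphi(h)/h$. If $\lambda\ge1/400$, then $\varphi\ge\Psi_1/800$ and we are done. Otherwise, fix $h\in(0,\frac18]$ and let $n$ be the least odd positive integer with $h\sqrt n>108\lambda$. Minimality gives
$$h\sqrt n\le\max\{h,188\lambda\}\le\tfrac12.$$
We claim that
$$\varphi(h)\ge\frac{h}{216\sqrt n}\ge\frac{h^2}{216\max\{h,188\lambda\}}.\tag{10}$$
Holding for all $h$, this rules out $\lambda=0$. Together with $\varphi(h)\ge\lambda h$, it gives $\Psi_\lambda\le(1+216\cdot188)\varphi$, as required. Suppose the first inequality in (10) fails. We construct a periodic run.

*The game.* Let $m$ be the largest odd integer at most $T$, so $m\ge T/3$ and $\gamma^{m-1}\ge1/e$. There are $n$ slow agents and one fast agent. Let $U$ be the majority of the slow agents' $nm$ actions in the first $m$ steps. Let $V$ be the majority of the fast agent's first $m$ actions. The reward is $\frac12$ before time $m-1$, and $\frac12+UV/(6\gamma^{m-1})\in[0,1]$ from then on.

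With all slow agents at $\xi$ and the fast agent at $y$,
$$J=\tfrac12+\tfrac16F_n(\xi)F_1(y),\qquad F_n(\xi)=M_{nm}(\xi/\sqrt T).$$
By (9), $F_n'\ge\frac78\sqrt{n/6}\ge\sqrt n/3$ on $|\xi|\le1/(2\sqrt n)$. In particular, $F_1'\ge\frac13$ on $[-\frac12,\frac12]$.

*The steps.* By (8) and continuity, there is $\xi\in[h/2,h]$ for which the move from $\xi$ to $-\xi$ has length $h$. By the choice of $n$, there is $h'\in(0,\frac18]$ with $\varphi(h')<h'h\sqrt n/108$.

For $|y|\le\frac12$, let $f(y)>y$ be the point reached by a move of length $h'$. Then $f$ is continuous and $h'\le f(y)-y\le\sqrt2h'<0.2$. Extend $f$ continuously to $\mathbb R$, keeping $f(y)-y$ constant on each side of this interval.

Some function $G_p(y)=f^p(-y)-y$ has a zero in $[\frac14,\frac12]$. To see this, put $y_1=-f(-\frac12)\in[\frac14,\frac12)$ and note that $G_{p+1}(\frac12)<G_p(y_1)$. Since $G_0<0$, the absence of zeros would make every $G_p$ negative on the interval, by induction. This contradicts $G_p\to\infty$. So for some $y_0\in[\frac14,\frac12]$, moves of length $h'$ lead from $-y_0$ exactly to $y_0$.

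*The run.* Start at $(\xi,-y_0)$. Every slow agent reads its critic and prepares a move to $-\xi$. By symmetry among these agents, each has
$$L=\frac16F_1(y_0)\frac{F_n'(\xi)}n\,2\xi\ge\frac h{216\sqrt n}>\varphi(h).$$
The fast agent then travels to $y_0$ with fresh critics. Each of its moves has
$$L\ge\frac16\cdot\frac{\xi\sqrt n}3\cdot\frac{h'}3\ge\frac{h'h\sqrt n}{108}>\varphi(h').$$
Finally, the slow agents move. The joint policy is now $(-\xi,y_0)$, and the mirror image of these steps returns it to the start. Repeating this forever contradicts convergence. ∎

### 4.3 Exact Updates

The agents above improve their surrogates without necessarily maximizing them. We now show that exact maximization does not help, and that the damage can be much worse than a small oscillation.

**Theorem 3.** *For every $\varepsilon\in(0,\frac12)$ there is $c>0$ with the following property. For every $\gamma$, there is a Dec-POMDP with three agents and two actions each such that, whenever*
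$$b_1\ge0,\qquad b_2\ge1/c,\qquad b_1b_2\le c,$$
*some run of exact maximizers of (2) has $J(\pi_0)\ge1-\varepsilon$ and $J(\pi_K)\le\varepsilon$ for some $K$. Its delays are at most $b_2^2/c$.*

*Proof.* Put $\theta=\varepsilon/5$, $\alpha=1-4\theta$ and $\eta=1/b_2$, so that $\eta\le c$ and $b_1\le c\eta$. Below, $C$ denotes a constant that depends only on $\varepsilon$ and may change between occurrences. We choose $c\le1$ last.

*The game.* Let $m$ be the largest odd integer at most $1+\theta T$. Then $\theta T/2\le m\le2T$ and $\gamma^{m-1}\ge1-\theta$. Let $V_i$ be the majority of agent $i$'s first $m$ actions. The reward is $\frac12$ before time $m-1$, and from then on it is
$$\tfrac12+\tfrac14\big[\alpha(V_1+V_2)+V_3(V_1-V_2)\big]\in[0,1].$$
Writing $F(\xi)=M_m(\xi/\sqrt T)$ and $\mu=\gamma^{m-1}/4$, we have
$$J=\tfrac12+\mu\Big[\alpha\big(F(\xi_1)+F(\xi_2)\big)+F(\xi_3)\big(F(\xi_1)-F(\xi_2)\big)\Big].\tag{11}$$

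Let $I_l=\{\xi:|F(\xi)|\le1-l\theta\}$ for $l=1,2,3$, and write $I_3=[-a,a]$. On $I_1$, concavity of $M_m$ on $[0,1]$ gives $|\xi|/\sqrt T\le1-\theta$. Hoeffding's inequality gives $m\xi^2/T\le2\log(2/\theta)$ there. By (9), it follows that on $I_1$,
$$|\xi|\le C,\qquad1/C\le F'\le C,\qquad|F''|\le C.$$
By (8), $q$ and its derivatives up to order two are also bounded by $C$ when both endpoints lie in $I_1$.

*One exact update.* Consider an agent at $\xi\in I_2$ with slope $g$, where $0<|g|\le C$. A maximizer exists because the penalty diverges at the boundary. Its surrogate is nonnegative, so it moves a distance $s\le2\eta|g|$ in the direction of $g$. For small $\eta$ it stays in $I_1$.

Let $H(\xi,s)$ be $\eta$ times the derivative of the penalty:
$$H=\partial_s\big(s^2q+\eta b_1s\sqrt q\big),\qquad q=q(\xi,s\operatorname{sign}g).$$
For $s\le C\eta$ and small $\eta$, the bounds on $q$ give a constant $C_1$ such that
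$$\partial_sH=2q+O(\eta)\in[\tfrac12,C],\qquad|\partial_\xi H|\le C\eta,\qquad H(\xi,0)\le\tfrac12C_1\eta b_1.$$
If $|g|\ge C_1b_1$, the maximizer therefore has $s>0$ and solves $H(\xi,s)=\eta|g|$. Consequently,
$$\eta|g|/C\le s\le2\eta|g|,\qquad|s-s'|\le C\eta\big(|\xi-\xi'|+|g-g'|\big),\tag{12}$$
where the second bound compares two such updates in the same direction.

*The schedule.* Agents 1 and 2 will repeatedly overtake each other while moving downward. Agent 1 visits $z_0,z_2,\dots$ and agent 2 visits $z_1,z_3,\dots$.

Start agent 1 at $z_0=a$, and agent 3 at $-y_0$ with $y_0=a$. Agent 1 reads its critic and prepares its move to $z_2$. Its slope does not depend on $\xi_2$, so we may start agent 2 at $z_1=(z_0+z_2)/2$.

Stage $j$ begins with agents 1 and 2 occupying $z_j>z_{j+1}$, and agent 3 at $(-1)^{j+1}y_j$. The agent at $z_j$ has already prepared its move. The stage has three steps.

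1. Agent 3, whose slope has sign $(-1)^j$, updates with fresh critics until it first reaches a point $(-1)^jy_{j+1}$ with $y_{j+1}\ge a$.
2. The agent at $z_{j+1}$ reads its critic and prepares its move to $z_{j+3}$.
3. The agent at $z_j$ moves to $z_{j+2}$.

This schedule satisfies (4). We stop before the first stage with $z_j\le-a$. By (11), the slope read by the agent at $z_j$ is, for either parity of $j$,
$$g_j=-\mu\big(F(y_j)-\alpha\big)F'(z_j)\le-1/C.$$

*The schedule can be completed.* Put $\Delta_j=z_j-z_{j+1}$ and $s_j=z_j-z_{j+2}=\Delta_j+\Delta_{j+1}$. We prove by induction that $\Delta_j\ge\eta/C_2$, for a constant $C_2$ fixed below. No constant $C$ in this argument depends on $C_2$.

As long as the gaps have been positive, (12) gives $\eta/C\le s_j\le C\eta$, and hence $\Delta_j\le C\eta$. So there are at most $C/\eta$ stages, and agents 1 and 2 stay in $I_2$.

In stage $j$, agent 3's slope has magnitude between $\Delta_j/C$ and $C\Delta_j$. By the induction hypothesis, this is at least $C_1b_1$ once $c$ is small in terms of $C_2$. Its steps then lie between $\eta^2/(CC_2)$ and $C\eta^2$. So it finishes within $CC_2\eta^{-2}$ updates, at a point with $a\le y_{j+1}\le a+C\eta^2$, and it stays in $I_2$.

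It follows that $|g_{j+1}-g_j|\le C(\Delta_j+\eta^2)$. By (12),
$$\Delta_{j+2}=\Delta_j+s_{j+1}-s_j\ge(1-C\eta)\Delta_j-C\eta^3.$$
Since $\Delta_0=\Delta_1=s_0/2\ge\eta/C$, iterating over at most $C/\eta$ stages gives
$$\Delta_{j+2}\ge(1-C\eta)^{C/\eta}\,\eta/C-C\eta^2.$$
For a suitable $C_2$ and all small $\eta$, this is at least $\eta/C_2$. The induction is complete. Each delay spans at most one stage and one further update, so it is at most $b_2^2/c$.

*The returns.* Initially, agents 1 and 2 are within $C\eta$ of $a$. At the end, they are within $C\eta$ of $-a$. Moreover,
$$2\mu\alpha F(a)\ge\tfrac12(1-\theta)(1-4\theta)(1-3\theta)\ge\tfrac12-4\theta.$$
By (11), the initial return is at least $1-4\theta-C\eta$ and the final return is at most $4\theta+C\eta$. Choose $c$ so that $C\eta\le\theta$. ∎

Taking $b_1=0$ shows that IPPO-KL can collapse however small its step size is.

## 5 Conclusion

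In this paper, we identified the role of the square-root term in DPO. It pays for the staleness that an agent's movement causes in its teammates' critics. With this term, independent updates converge under every schedule, with coefficients that do not depend on the size of the team. Up to constants and truncation, DPO's penalties are the smallest ones with this property. Without the term, exact updates can lose almost the entire return.

## A Proof of Corollary 2

Put $B=\sqrt{2TA/\zeta}$, so $\lambda=\varepsilon/(12\kappa B)$. Let $\sigma_k\ge0$ be the maximized surrogate of update $k$. Since $b_2\ge2+2/\lambda$, Theorem 1 gives
$$\sum_k(\sigma_k+\lambda h_k)\le1.\tag{13}$$

Call the reading of update $k$ *large* if some $\nu\in\Pi^i$ has $L^i_{\pi_{\hat k}}(\nu)\ge4\lambda B$, where $i=i_k$. For $t\in[0,1]$, the policy $\pi^i+t(\nu-\pi^i)$ lies in $\Pi^i$. The update to it has length at most $tB$, by $D_{\rm KL}(p\Vert q)\le\sum(p-q)^2/q$. Taking $tB=\lambda^2/4$ shows that a large reading has $\sigma_k\ge\lambda^3/4$. By (13), there are at most $4\lambda^{-3}$ large readings.

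Consider a reading by agent $i$ at $\pi$ that is not large. Let
$$g(s)=\max_{\nu\in\Pi^i}\big\langle\nu(\cdot|s)-\pi^i(\cdot|s),Q^i_\pi(s,\cdot)\big\rangle\ge0.$$
By (1), $T\sum_s\rho_\pi(s)g(s)\le4\lambda B$. Any policy $\nu$ enters $\Pi^i$ when mixed with weight $\zeta$ on the uniform policy, and this changes the inner product by at most $\zeta$. The performance difference identity therefore gives
$$J(\nu,\pi^{-i})-J(\pi)\le T\sum_s\rho_{\nu,\pi^{-i}}(s)\big(g(s)+\zeta\big)\le4\kappa\lambda B+\zeta T=\tfrac23\varepsilon.$$

By (3) and Pinsker's inequality, update $k$ changes any agent's best unilateral gain by at most $2h_k$. So a round with no large reading and total length at most $\varepsilon/6$ contains only $\varepsilon$-Nash policies. By (13), at most $6/(\varepsilon\lambda)\le\lambda^{-3}$ disjoint rounds have greater length. This proves the bound.

If every agent updates infinitely often, (4) gives infinitely many disjoint rounds. The policies converge by (13), and the limit is $\varepsilon$-Nash by continuity. ∎

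## B Additional Results

**Average KL-divergence.** DPO's practical objective replaces $h$ in (2) by $\bar h$, where $\bar h^2=T\sum_z\rho_{\pi_{\hat k}}(z)D_z$ and $D_z$ is the KL-divergence at input $z$.

**Proposition 1.** *Suppose there are finitely many inputs, all reachable, and each update maximizes the practical objective over all policies. Let $b_1>0$ and $\omega=b_1/\sqrt{2T}$. If $\omega b_1(\omega^2b_2-2)>2$, then the conclusions of Corollary 1 hold with coefficients $\omega b_1$ and $\omega^2b_2$.*

*Proof.* Consider a maximizer $\nu$ with $\bar h>0$. It has full support, since otherwise its penalty is infinite. The first-order conditions show that, at each input, it maximizes the concave function $\langle\nu-\pi^i,Q^i\rangle-\Lambda D_z$, where $\Lambda=b_2+b_1/(2\bar h)$ is held fixed.

This maximum is nonnegative, so Pinsker's inequality gives $\Lambda D_z\le\sqrt{D_z/2}$. Hence $h\le\sqrt{T/2}/\Lambda\le\bar h/\omega$. It follows that
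$$L\ge b_1\bar h+b_2\bar h^2\ge\omega b_1h+\omega^2b_2h^2.$$
If $\bar h=0$, the policy is unchanged and the same bound holds. Now apply Corollary 1. ∎

Thus, for the practical objective too, every positive $b_1$ suffices once $b_2$ is large enough in terms of $b_1$ and $\gamma$. Theorem 3 shows that $b_1=0$ does not.

**Bounded delays.** Suppose all delays are at most $D$. Cauchy–Schwarz and Lemma 2 give
$$\sum_{k<K}e_k^2\le D\sum_{k<K}\sum_{j=\hat k}^{k-1}|x_k(j+1)-x_k(j)|^2\le4D\sum_{j<K}h_j^2.$$
By (6), the pure KL penalty with $b_2=2+2\sqrt D$ then gives a valid lower bound. The order $\sqrt D$ is necessary, since Theorem 3 gives a collapse whenever $1/c\le b_2\le\sqrt{cD}$.

## C Discussion

Our guarantees concern fixed coefficients and do not cover DPO's adaptive rule. That rule halves both coefficients together, whereas Theorem 2 indicates that reducing the square-root coefficient calls for increasing the KL coefficient. Condition (4) also excludes data collected before an agent's own last update.

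Our counterexamples for $\gamma>0$ use memoryless agents that do not observe the state. We do not know whether the exponent $7/2$ remains optimal under full observation, and we do not claim that the rate in Corollary 2 is optimal.
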